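# Analysis of MacKay and Miller's Eigenvalue Theorem by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

MacKay and Miller have described how the spectrum of $\mathbf Q+k_2\mathbf J$ depends on the real parameter $k_2$, where $\mathbf Q$ is a finite covariance matrix and $\mathbf J$ is the matrix of ones. We give a short proof of their theorem. The eigenvalues that move with $k_2$ are placed end to end to form a single function. One count of dimensions shows that this function is strictly increasing. A second shows that it omits only finitely many real values. Such a function has no gaps, and this gives at once the continuity of the eigenvalues, their shared asymptotes, and the divergence of exactly one eigenvalue in each limit $k_2\to\pm\infty$.

The proof assumes only the diagonalisation of real symmetric matrices and elementary facts about dimension and limits. It uses no secular equation, determinant, derivative, minimax theorem or perturbation theory. The matrix $\mathbf Q$ may be singular and may have repeated eigenvalues.

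## 1 Introduction

MacKay and Miller [11] have explained the receptive fields of Linsker's network [10] through the eigenvectors of the matrix that drives learning. Their main general result, Theorem 2 of [11], follows the spectrum of that matrix as one parameter runs over the real line. Part of the theorem concerns order: the eigenvalues increase, and their ranges do not overlap. The rest concerns limits: the eigenvalues are continuous, neighbouring ranges touch, and the extreme eigenvalues diverge.

In this paper we show that these statements about limits need no estimates. Once the order is known, a failure of any of them would leave a whole interval of numbers that are never eigenvalues. A count of equations and unknowns rules this out.

### 1.1 The matrix and its earlier treatments

Away from saturation, the $N$ synaptic weights in [11] obey

$$\dot{\mathbf w}=(\mathbf Q+k_2\mathbf J)\mathbf w+k_1\mathbf n .$$

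Here $\mathbf Q$ is a covariance matrix, that is, real, symmetric and positive semi-definite. The vector $\mathbf n=(1,\dots,1)^{\mathrm T}$ is called the DC vector, and $\mathbf J=\mathbf n\mathbf n^{\mathrm T}$.

The original proof [11, appendix B] finds the spectrum at $k_2=\pm\infty$ by degenerate perturbation theory. It then connects the two ends using a monotonicity theorem quoted from Atkinson [1].

The shortest earlier route that we know is the secular equation of Golub [7] and of Bunch, Nielsen and Sorensen [3]. One diagonalises $\mathbf Q$, merges repeated eigenvalues, and shows that for $k_2\ne0$ the moving eigenvalues solve

$$f(\lambda)\equiv\sum_a\frac{c_a^2}{\lambda-q_a}=\frac1{k_2}. \tag{1}$$

The $q_a$ are the distinct eigenvalues of $\mathbf Q$ whose eigenspaces are not orthogonal to $\mathbf n$, and $c_a$ is the length of the projection of $\mathbf n$ on the corresponding eigenspace. The theorem then follows from a study of the graph of $f$. Brachtendorf's recent proof of interlacing [2] rests on the same function, as does the work of Ran and Wojtylak on non-symmetric matrices [12].

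Another route uses the minimax inequalities of Weyl and Cauchy [8, chapter 4], with further arguments for strictness and for the limits. Davies [4] treats both of these points in a wider setting. Fisk's very short proof of interlacing [5] relies on a quoted characterisation of interlacing polynomials.

### 1.2 Overview

In section 2 we separate the fixed eigenvalues from the moving ones. Section 3 states the theorem and the idea of the proof, and section 4 compares the proof with earlier ones and credits its ingredients. Section 2 and appendix A together form the complete proof, which uses no result from the works cited above. Appendix B identifies the asymptotes.

## 2 Analysis in Terms of Two Subspaces

We write $k$ for $k_2$ and set

$$\mathbf H(k)=\mathbf Q+k\,\mathbf n\mathbf n^{\mathrm T},\qquad \hat{\mathbf n}=\mathbf n/\sqrt N,\qquad \mathbf P=\mathbf I-\hat{\mathbf n}\hat{\mathbf n}^{\mathrm T}.$$

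The *DC component* of $\mathbf w$ is $\hat{\mathbf n}\cdot\mathbf w$. The average entry of $\mathbf Q$ is $\bar q=\hat{\mathbf n}\cdot\mathbf Q\hat{\mathbf n}/N$.

**Definition.** Let $Z$ be the span of the eigenvectors of $\mathbf Q$ that have zero DC component. Let $V=Z^\perp$ and $m=\dim V$. Since $\mathbf n\in V$, we have $m\ge1$.

If $\mathbf n\cdot\mathbf w=0$, then $\mathbf H(k)\mathbf w=\mathbf Q\mathbf w$. This has two consequences.

**Property 1** *Every $\mathbf H(k)$ agrees with $\mathbf Q$ on $Z$. It therefore maps $Z$ into itself and, being symmetric, maps $V$ into itself.*

**Property 2** *Every eigenvector of $\mathbf H(k)$ in $V$ has non-zero DC component.*

Indeed, an exception would be an eigenvector of $\mathbf Q$ with zero DC component, and would lie in $Z\cap V=\{0\}$.

The spectrum of $\mathbf H(k)$ thus consists of $N-m$ fixed eigenvalues on $Z$ and $m$ eigenvalues on $V$. We list the latter, with multiplicity, as

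$$\lambda_1(k)\le\dots\le\lambda_m(k).$$

## 3 The effect of the parameter $k_2$

### 3.1 General Theorem

**Theorem 1** (MacKay and Miller) *Let $\mathbf Q$ be any $N\times N$ covariance matrix.*

1. *An eigenvector of $\mathbf Q$ with zero DC component is an eigenvector of every $\mathbf H(k)$, with unchanged eigenvalue.*
2. *The remaining eigenvalues $\lambda_1(k),\dots,\lambda_m(k)$ have eigenvectors with non-zero DC component. Each $\lambda_a$ is continuous and strictly increasing, and for $1\le a<m$ the limits $\lambda_a(+\infty)$ and $\lambda_{a+1}(-\infty)$ are finite and equal. If $m>1$, the eigenvectors in $V$ change direction whenever $k$ changes.*
3. *Counting multiplicity, $\mathbf H(k)$ has at most one negative eigenvalue.*
4. *In each limit $k\to\pm\infty$, exactly one eigenvalue diverges and the others have finite limits. The divergent eigenvalue is $N(k+\bar q)+o(1)$, so it is asymptotic to $kN$. Its unit eigenvector, taken with positive DC component, tends to $\hat{\mathbf n}$.*

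The theorem is proved in appendix A. The proviso $m>1$ in the last sentence of part 2 is not stated in [11], but it is necessary. When $m=1$, as happens for $\mathbf Q=\mathbf I$, the space $V$ is the line through $\mathbf n$, and only the eigenvalue moves.

### 3.2 Why the spectrum has this form

Follow $\lambda_1(k)$ from $k=-\infty$ to $k=+\infty$, then follow $\lambda_2(k)$ in the same way, and so on up to $\lambda_m(k)$. Lemma 1 says that the values met always increase. Lemma 2 says that all but finitely many real numbers are met. The path must therefore begin at $-\infty$, end at $+\infty$, and make no jump, either within one eigenvalue or between one and the next.

For example, $\mathbf Q=\mathrm{diag}(2,0)$ gives the eigenvalues $1+k\mp\sqrt{1+k^2}$. The lower one sweeps out $(-\infty,1)$ and the upper one sweeps out $(1,\infty)$. The only number omitted is their shared asymptote.

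## 4 Discussion

The proof is simpler than the earlier ones known to us in two respects: it needs fewer tools, and fewer things have to be established separately. Table 1 shows this for the main assertions. In particular, we neither derive an equation for the eigenvalues nor assume that they are continuous, and the shared asymptotes are obtained without finding the spectrum at $k=\pm\infty$.

**Table 1: The source of each assertion in three proofs.** The function $f$ is that of equation (1).

| Assertion | Secular equation | Minimax | This paper |
|---|---|---|---|
| Strict increase | Sign of $f'$, then inversion | Weyl's monotonicity theorem and its equality case | Lemma 1 |
| Ranges do not overlap | Poles and zeros of $f$, and a count of roots | Cauchy's interlacing theorem | Lemma 1 |
| Continuity | Continuity of the inverse branches of $1/f$ | Weyl's perturbation bound | No gaps (Lemma 2) |
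| Shared asymptotes | Behaviour of $1/f$ at the zeros of $f$ | Compactness or a block estimate at large $k$ | No gaps (Lemma 2) |
| Divergence | Behaviour of $f$ at infinity | Trial vector $\hat{\mathbf n}$ | No gaps (Lemma 2) |

The secular argument can also be written compactly, and it gives explicit eigenvectors and analytic dependence on $k$. Theorem 1 asks for neither, and our proof does not supply them.

The individual ingredients are classical:

- The splitting in section 2 is the one made in [11], and is called deflation in numerical work [3].
- Intersecting two spans of eigenvectors, as in Lemma 1, is the standard device behind the inequalities of Weyl and Cauchy. See Ikebe, Inagaki and Miyamoto [9].
- The fact in Lemma 2 is usually read off from equation (1). A version for complex parameters is Theorem 7(iv) of [12].
- That a monotone function with dense range is continuous is a textbook fact.

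Our contribution is to order all the moving eigenvalues, for all $k$, by a single strict inequality, and then to obtain continuity, asymptotes and divergence together from the absence of gaps. We have not seen the theorem proved in this way.

Positivity of $\mathbf Q$ is used only in part 3, so the other parts hold for every real symmetric matrix. Like Theorem 2 of [11], the result concerns finite matrices.

## A Proof of Theorem 1

Part 1 and the first sentence of part 2 were shown in section 2. From now on we work in $V$. Order the pairs $(a,k)$ as in a dictionary: $(a,k)$ *precedes* $(b,k')$ if $a<b$, or if $a=b$ and $k<k'$.

**Lemma 1** *If $(a,k)$ precedes $(b,k')$, then $\lambda_a(k)<\lambda_b(k')$.*

**Proof.** Take orthonormal eigenbases of $V$ for $\mathbf H(k)$ and for $\mathbf H(k')$. The span of eigenvectors $a,\dots,m$ of the first meets the span of eigenvectors $1,\dots,b$ of the second in dimension at least

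$$(m-a+1)+b-m=b-a+1 .$$

Choose a unit vector $\mathbf w$ in the intersection. If $a<b$, the dimension is at least two, and we choose $\mathbf w$ with $\mathbf n\cdot\mathbf w=0$. In either case $(k'-k)(\mathbf n\cdot\mathbf w)^2\ge0$, which is the middle inequality in

$$\lambda_a(k)\;\le\;\mathbf w^{\mathrm T}\mathbf H(k)\mathbf w\;\le\;\mathbf w^{\mathrm T}\mathbf H(k')\mathbf w\;\le\;\lambda_b(k').$$

The outer inequalities hold because each quadratic form is a weighted average of the eigenvalues in the corresponding span.

Suppose that equality holds throughout. The first equality makes $\mathbf w$ an eigenvector of $\mathbf H(k)$. Also $\mathbf n\cdot\mathbf w=0$, by choice if $a<b$ and by the middle equality if $a=b$. This contradicts Property 2. •

**Lemma 2** *All but finitely many real numbers are of the form $\lambda_a(k)$.*

**Proof.** Fix a real $\lambda$. The map $\mathbf P(\mathbf Q-\lambda\mathbf I)$ sends $V$ into the smaller space $V\cap\mathbf n^\perp$, so it annihilates some non-zero $\mathbf w\in V$. Thus

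$$\mathbf Q\mathbf w+c\,\mathbf n=\lambda\mathbf w$$

for some real $c$. If $\mathbf n\cdot\mathbf w\neq0$, this says that $\mathbf H(k)\mathbf w=\lambda\mathbf w$ with $k=c/(\mathbf n\cdot\mathbf w)$. If $\mathbf n\cdot\mathbf w=0$, applying $\mathbf P$ gives $\mathbf P\mathbf Q\mathbf P\mathbf w=\lambda\mathbf w$, which is possible for only finitely many $\lambda$. •

The rest of the theorem follows from these two lemmas.

**Result 1** *Part 2 holds, and $\lambda_1(-\infty)=-\infty$, $\lambda_m(+\infty)=+\infty$.*

**Proof.** By Lemma 1 each $\lambda_a$ is strictly increasing, so its one-sided limits exist, possibly infinite at $k=\pm\infty$. Consider the open intervals

$$\big(\lambda_a(k-),\lambda_a(k)\big),\qquad \big(\lambda_a(k),\lambda_a(k+)\big),\qquad \big(\lambda_a(+\infty),\lambda_{a+1}(-\infty)\big),$$

$$\big(-\infty,\lambda_1(-\infty)\big),\qquad\big(\lambda_m(+\infty),+\infty\big).$$

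Each sits at a cut in the dictionary order. By Lemma 1, its left end is the supremum of the values before the cut, its right end is the infimum of the values after it, and the left end is at most the right. So it contains no value $\lambda_b(k')$, and by Lemma 2 it is empty: its two ends coincide. This proves continuity, equality of the asymptotes, and the two infinite limits. The shared asymptotes are finite because each lies between $\lambda_a(0)$ and $\lambda_{a+1}(0)$.

Finally, suppose that $\mathbf w\in V$ is an eigenvector for two values $k\ne k'$. Subtracting the two equations shows that the non-zero vector $(k-k')(\mathbf n\cdot\mathbf w)\mathbf n$ is a multiple of $\mathbf w$. So $\mathbf n$ is an eigenvector of $\mathbf H(k)$, and $V$ contains $m-1$ further eigenvectors orthogonal to it. Property 2 then forces $m=1$. •

**Result 2** *Part 3 holds.*

**Proof.** The eigenvalues on $Z$, and also $\lambda_1(0)$, are eigenvalues of $\mathbf Q$ and so are non-negative. For $a\ge2$, Lemma 1 gives $\lambda_a(k)>\lambda_1(0)\ge0$. Only $\lambda_1(k)$ can be negative. •

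**Result 3** *Part 4 holds.*

**Proof.** By Result 1, only $\lambda_1$ diverges as $k\to-\infty$, only $\lambda_m$ diverges as $k\to+\infty$, and the other eigenvalues have finite limits. Let $\lambda$ be the divergent eigenvalue and $\mathbf w$ its unit eigenvector, with $\mathbf n\cdot\mathbf w>0$. The parts of $\mathbf H(k)\mathbf w=\lambda\mathbf w$ perpendicular and parallel to $\mathbf n$ give

$$\mathbf P\mathbf w=\frac{\mathbf P\mathbf Q\mathbf w}{\lambda},\qquad\qquad \lambda-kN=\frac{\hat{\mathbf n}\cdot\mathbf Q\mathbf w}{\hat{\mathbf n}\cdot\mathbf w}.$$

The first equation shows that $\mathbf P\mathbf w\to0$, so $\mathbf w\to\hat{\mathbf n}$. The second then shows that $\lambda-kN\to\hat{\mathbf n}\cdot\mathbf Q\hat{\mathbf n}=N\bar q$. •

This completes the proof of Theorem 1.

## B The asymptotes and their eigenvectors

Theorem 1 does not say what the asymptotes are, but [11] identifies them in the course of its proof (see [6] for operators). We recover that description here. Let $W=V\cap\mathbf n^\perp$, a space of dimension $m-1$ that $\mathbf P\mathbf Q\mathbf P$ maps into itself. Let $\mu_a=\lambda_a(+\infty)$ for $1\le a<m$.

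**Result 4** *The numbers $\mu_1<\dots<\mu_{m-1}$ are the eigenvalues of $\mathbf P\mathbf Q\mathbf P$ on $W$. Up to sign, the unit eigenvector in $V$ of $\lambda_a(k)$ as $k\to+\infty$, and that of $\lambda_{a+1}(k)$ as $k\to-\infty$, both tend to the unit eigenvector of $\mu_a$ in $W$.*

**Proof.** By strict monotonicity the $\mu_a$ are distinct, and none is a value $\lambda_b(k)$. The proof of Lemma 2 shows that every omitted value is an eigenvalue of $\mathbf P\mathbf Q\mathbf P$ on $W$. Since $\dim W=m-1$, the $\mu_a$ are all of these eigenvalues, and each is simple.

Let $\mathbf w$ be either of the two moving eigenvectors, with eigenvalue $\lambda\to\mu_a$. It is orthogonal to the divergent eigenvector, which tends to $\hat{\mathbf n}$, so $\hat{\mathbf n}\cdot\mathbf w\to0$. It also satisfies $\mathbf P\mathbf Q\mathbf w=\lambda\mathbf P\mathbf w$. Every limit point of $\mathbf w$ is therefore a unit eigenvector of $\mathbf P\mathbf Q\mathbf P$ in $W$ with eigenvalue $\mu_a$, and this vector is unique up to sign. •
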